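# RIDDLE: Decoding Acyclic and Bounded-Precision HMMs Faster than Viterbi in Linear Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a decoder with $O(K)$ words of memory inspect all $K^2$ transitions of a Hidden Markov Model (HMM) for each of $T$ observations? SIEVE finds the Viterbi path within this memory in $O(K^2T)$ time on acyclic HMMs, and a variant takes $O(K^2T\log T)$ time in general. Decoders that beat $K^2T$ rely on large auxiliary tables.

We present RIDDLE, a Las Vegas decoder for the word RAM with fixed-point log-probabilities. It always returns the Viterbi path and uses $O(K)$ words. For $\log^2K\le T\le K^{O(1)}$, its expected time on every acyclic HMM is $O\big(K^2T\sqrt{\log\log K/\log K}\big)$. On arbitrary HMM graphs, in the same range of $T$, it needs one ordinary forward pass plus $O(K^2T\log\log K/\log K)$ expected time. If $T=K^{\Theta(1)}$ and the finite transition costs are integers at most $T^{1-\Omega(1)}$, the latter bound covers the forward pass too.

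**CCS CONCEPTS:** Theory of computation → Design and analysis of algorithms.

**KEYWORDS:** Viterbi decoding, space efficiency, min-plus product, random sampling

## 1 INTRODUCTION

The Viterbi algorithm [21] finds a most likely state sequence for $T$ observations of a $K$-state HMM in $O(K^2T)$ time and $O(KT)$ space. Ciaperoni, Gionis, Katsamanis and Karras [7] reduced the space to $O(K)$. Their algorithm, SIEVE, keeps the $O(K^2T)$ time bound on acyclic HMMs. Its variant SIEVE-Middlepath handles all HMMs at an extra factor of $\log T$.

Matching the time of Viterbi may seem the most that linear space allows. The known ways to beat that time in the worst case [2, 4] build an index of the transition matrix, and $O(K)$ words hold only a constant number of its rows.

We show that linear space suffices to beat it. Our decoder, RIDDLE (a riddle is a coarse sieve), samples a few rows of the dynamic programming table. Each sampled row implies a lower bound on every transition cost, and $z$ random rows together rule out all but an $O(1/z)$ fraction of the transitions in an average step. We compress each row to $O(K/z)$ words, for $z=\Theta(\log K/\log\log K)$, by using the transition matrix itself to restore the missing bits. It then remains to obtain the samples without first paying for the whole table.

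Table 1 lists the results. Theorem 1 improves the bound of SIEVE on its own class of graphs, and Theorems 2 and 3 treat graphs with cycles. To our knowledge, Theorems 1 and 3 give the first $o(K^2T)$ bounds in $O(K)$ words for these classes.

| Algorithm | HMMs | Time in $O(K)$ words |
|---|---|---|
| SIEVE [7] | acyclic | $O(K^2T)$ |
| SIEVE-Middlepath [7], FLASH [10] | all | $O(K^2T\log T)$ |
| Theorem 1 | acyclic, self-loops allowed | $O(K^2T/\sqrt z)$ |
| Theorem 2 | all | one forward pass $+\,O(K^2T/z)$ |
| Theorem 3 | finite transition costs $\le T^{1-\Omega(1)}$, $T=K^{\Theta(1)}$ | $O(K^2T/z)$ |

*Table 1: Bounds for $\log^2K\le T\le K^{O(1)}$, with $z=\Theta(\log K/\log\log K)$. Ours are expected times on worst-case inputs with integer costs.*

The gains are asymptotic, and we report no experiments. They concern the default, dense setting of [7]; on sparse graphs, edge-aware bounds can be smaller.

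## 2 BACKGROUND AND RELATED WORK

An HMM on states $1,\dots,K$ has initial probabilities $\pi$, transition probabilities $A$ and emission probabilities $B$. Its graph $G$ has an edge $(u,v)$ whenever $A_{uv}>0$.

### 2.1 HMM-based inference

For observations $y_1,\dots,y_T$ we use the costs $c(v)=-\log\pi_v$, $a(u,v)=-\log A_{uv}$ and $b_t(v)=-\log B_{vy_t}$.

**Problem 1 (decoding).** *Print, in order, states $s_1,\dots,s_T$ that minimize $c(s_1)+\sum_t b_t(s_t)+\sum_{t<T}a(s_t,s_{t+1})$.*

We assume the minimum is finite. We work on a word RAM with $w\ge\log(KT)$ bits per word, where arithmetic, finding the leading bit and drawing a random integer take constant time. Logarithms are binary. Each cost is $\infty$ or, after fixed-point scaling, a nonnegative integer of $O(w)$ bits, and can be read in constant time. The input is read-only and the output is write-only; space means working memory. We assume $K$ exceeds a suitable constant, adding unreachable states if necessary.

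### 2.2 The Viterbi Algorithm

Let $U$ be an $O(w)$-bit integer larger than every finite path cost, and replace each infinite cost by $U$. For a vector $x$, which we call a *query*, write $(x\otimes a)(v)=\min_u\{x(u)+a(u,v)\}$. The recursion is

$$f_1(v)=\min\{U,\ c(v)+b_1(v)\},\qquad f_{t+1}(v)=\min\{U,\ (f_t\otimes a)(v)+b_{t+1}(v)\}. \tag{1}$$

By induction, $f_t(v)$ is the optimal cost of reaching $v$ at time $t$, capped at $U$. The back-pointer $\psi_t(v)$ is the smallest $u$ attaining $(f_t\otimes a)(v)$. The *Viterbi path* ends at the smallest minimizer of $f_T$ and follows these pointers. A *plain step* evaluates all $K^2$ sums in (1), and an *ordinary forward pass* consists of $T-1$ plain steps.

### 2.3 Extensions

**Less space.** Checkpointing [13] and Hirschberg's divide-and-conquer method [14] trade recomputation for memory. SIEVE [7], its beam-search version [8] and FLASH Viterbi [10] follow the latter approach, and Nye [18] extends it to dynamic programs of bounded width. Llorens and Vilar [17] propagate pointers to several checkpoints at once, and Šrámek et al. [20] maintain the tree of surviving paths. Section 3.3 builds on these two ideas.

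**Less time.** CarpeDiem [12] and staggered decoding [15] skip transitions without losing exactness, but do not improve the worst case. Cairo et al. [4] obtain $O(K^2T/\log K)$ time after polynomial preprocessing, using Chan's dominance technique [6]. Backurs and Tzamos [2] obtain $K^2T/2^{\Omega(\sqrt{\log K})}$ when there are few distinct transition probabilities. Both use far more than $O(K)$ words. Backurs and Tzamos also prove hardness under the APSP hypothesis, which has since been refuted [1].

**Sources of our techniques.** Larsen and Williams [16] use past queries to rule out entries in Boolean matrix-vector products. Chakraborty et al. [5] give nearly tight probe bounds for that problem with limited side information. Bringmann et al. [3] shift matrices by sampled vectors in structured min-plus products. Lemma 3 is a standard sampling argument in the style of Clarkson and Shor [9]. The choice of a random time scale in Lemma 5 comes from Drucker [11] and Qiao and Valiant [19].

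## 3 THE RIDDLE ALGORITHM

Table 2 fixes our parameters. They satisfy $q^z\le\sqrt K$.

| Symbol | Value | Role |
|---|---|---|
| $z$ | $\lfloor\log K/(6\log\log K)\rfloor$ | number of samples |
| $q$ | $z^3$ | number of classes or buckets |
| $\ell$ | $1+\log T/\log K$ | bounds the depth of path retrieval |

*Table 2: Notation.*

We split the states into $q$ consecutive intervals of size at most $\lceil K/q\rceil$, called *classes*. Let $\mathrm{cl}(u)\in\{0,\dots,q-1\}$ be the class of $u$, numbered in increasing order. We view $a$ as a complete bipartite graph on $2K$ *nodes*: a *source* $u$ and a *target* $v$ for each state. Sections 3.1 and 3.2 apply to any matrix and queries with $O(w)$-bit integer entries.

### 3.1 Certificates

**Definition 1 (Slack).** *For a query $x$, the* potentials *of a source $u$ and a target $v$ are*
$$\varphi_x(u)=q\,x(u)+\mathrm{cl}(u),\qquad \varphi_x(v)=-\min_u\{\varphi_x(u)+q\,a(u,v)\}.$$
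*The* slack *of the pair $(u,v)$ is $\sigma_x(u,v)=\varphi_x(u)+q\,a(u,v)+\varphi_x(v)\ge0$.*

The term $\mathrm{cl}(u)$ breaks ties. All sources with zero slack to $v$ lie in the class $c_x(v)=(-\varphi_x(v))\bmod q$, and this class contains the smallest source attaining $(x\otimes a)(v)$.

**Definition 2 (Certificate).** *A* certificate *for $x$ consists of an integer $\tilde\varphi(n)$ for each node $n$ and a set $X(v)$ of $O(K/q)$ sources for each target $v$, such that $\tilde\sigma(u,v)=\tilde\varphi(u)+q\,a(u,v)+\tilde\varphi(v)$ satisfies:*

- *(C1) $\tilde\sigma(u,v)\le\sigma_x(u,v)$ for all pairs;*
- *(C2) $\tilde\sigma(u,v)>0$ whenever $u\notin X(v)$.*

The exact potentials, with $X(v)$ equal to the class $c_x(v)$, form a certificate of $\Theta(K)$ words. We need a smaller one.

**Lemma 1.** *Given $x$, in $O(K^2)$ time one can compute a* code *of $O(K/z)$ words from which a certificate for $x$ can be unpacked in $O(K^2/q)$ time. After unpacking, each $X(v)$ can be listed in $O(K/q)$ time. Both procedures use $O(K)$ words.*

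*Proof.* We omit the subscript $x$ and regard $\sigma$ and $a$ as functions of undirected edges.

*Anchors.* Compute a minimum spanning tree $F$ under the weights $\sigma$ by Prim's algorithm, in $O(K^2)$ time and $O(K)$ words. Root $F$ and process it bottom-up. Whenever the remaining subtree of a node has at least $q$ nodes, declare that node an *anchor* and remove the subtree. Declare the root an anchor as well.

There are at most $2K/q+1$ anchors. The components of $F$ minus the anchors, called *cells*, have fewer than $q\le K/q$ nodes each. Pack the cells greedily into $O(q)$ *colors* of $O(K/q)$ nodes each.

Let $\beta(n)$ be the minimum, over all anchors, of the largest slack on the $F$-path from $n$ to that anchor; anchors have $\beta=0$. For every edge $nn'$ of the bipartite graph, all slacks on the $F$-path from $n$ to $n'$ are at most $\sigma(n,n')$. This path contains an anchor unless $n$ and $n'$ share a cell. Hence

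$$\beta(n')\le\max\{\sigma(n,n'),\ \beta(n)\}, \tag{2}$$
$$\sigma(n,n')\ge\max\{\beta(n),\beta(n')\}\quad\text{if $n,n'$ do not share a cell.} \tag{3}$$

Next, grow a set of nodes from the anchors by repeatedly adding the lightest edge of $F$ that leaves the set. Suppose $n$ enters through its neighbor $p(n)$. At that moment the path defining $\beta(n)$ has an edge leaving the set, so

$$\sigma(n,p(n))\le\beta(n). \tag{4}$$

The *rank* of $n$ is its position in the order of entry within its cell; anchors have rank 0. Since $p(n)$ is an anchor or lies in the cell of $n$, it has smaller rank than $n$. All these quantities can be computed in $O(K^2)$ time and $O(K)$ words.

*The certificate.* Let $\delta(n)$ be the largest power of two not exceeding $1+\beta(n)/3$, so that $\beta(n)<6\delta(n)$. Obtain $\tilde\varphi(n)$ by rounding $\varphi(n)$ down to a multiple of $\delta(n)$. The error $e(n)=\varphi(n)-\tilde\varphi(n)$ satisfies
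$$0\le e(n)\le\delta(n)-1\le\beta(n)/3.$$
Let $X(v)$ consist of the sources in class $c_x(v)$ and, if $v$ is not an anchor, the sources with the color of $v$.

Condition (C1) holds because $e\ge0$. If $u\notin X(v)$, then $\sigma(u,v)>0$ and (3) applies. Thus $\tilde\sigma(u,v)=\sigma(u,v)-e(u)-e(v)\ge\sigma(u,v)/3>0$, which is (C2).

*The code.* We store:

- the rank of each node, and $c_x(v)$ for each target;
- the exact potential of each anchor;
- for each other node $n$, its color, the class of $p(n)$, the exponent $\log\delta(n)$, and the residue $(\tilde\varphi(n)/\delta(n))\bmod16$.

Apart from the anchor potentials, this is $O(\log q+\log w)=O(\log w)$ bits per node. Since $w\ge\log K$, we have $w/\log w\ge z$. The total is $O(K/q+K\log w/w)=O(K/z)$ words.

*Unpacking.* Process the non-anchors by increasing rank. For a node $n$, compute the estimate
$$\varphi^\circ=-\min_{n'}\{\tilde\varphi(n')+q\,a(n,n')\},$$
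where $n'$ ranges over the nodes on the opposite side that lie in the class of $p(n)$ and have smaller rank than $n$. This takes $O(K/q)$ time. We have
$$\varphi(n)-\varphi^\circ=\min_{n'}\{\sigma(n,n')-e(n')\}.$$
By (4), the term for $n'=p(n)$ is at most $\beta(n)$. By (2), every term is at least $\sigma(n,n')-\frac13\max\{\sigma(n,n'),\beta(n)\}\ge-\beta(n)/3$. Therefore
$$|\tilde\varphi(n)-\varphi^\circ|\le\beta(n)+e(n)<7\delta(n).$$
Multiples of $\delta(n)$ with the stored residue are $16\delta(n)$ apart, so this determines $\tilde\varphi(n)$. Finally, we sort the sources by color so that each $X(v)$ can be listed. □

### 3.2 Filtered Steps

**Definition 3 (Record).** *A pair $(u,v)$ is a* record *of a query $x$ against queries $x_1,\dots,x_k$ if $\sigma_x(u,v)<\sigma_{x_i}(u,v)$ for all $i$.*

**Lemma 2.** *Given a query $x$ and codes for $k\le z$ queries $x_1,\dots,x_k$, one can compute $x\otimes a$, with the smallest minimizer for each target, in $O(K)$ words and $O(K^2/z+R)$ time, where $R$ is the number of records.*

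*Proof.* If $k=0$, all pairs are records and a plain step suffices. Otherwise we run Algorithm 1, where $\mathrm{key}(u,v)=\varphi_x(u)+q\,a(u,v)$.

```
Algorithm 1  FilteredStep
Input: query x, codes of x_1, ..., x_k
 1: best[v] ← ∞ for every target v
 2: for i = 1, ..., k do
 3:     unpack code i into φ̃_i and X_i
 4:     for every v and every u ∈ X_i(v): best[v] ← min{best[v], key(u,v)}
 5:     sort the sources by d_i(u) = φ_x(u) − φ̃_i(u)
 6:     cut the sorted list into q buckets of size at most ⌈K/q⌉
 7:     let m_i(u) be the least value of d_i in the bucket of u
 8: group together the sources that share a bucket for every i
 9: for every target v do
10:     λ(Γ) ← max_i {m_i(Γ) − φ̃_i(v)} for every group Γ
11:     for the groups Γ in increasing order of λ, while λ(Γ) < best[v] do
12:         for every u ∈ Γ: best[v] ← min{best[v], key(u,v)}
13:     scan class (best[v] mod q) for the smallest minimizer
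```

*Correctness.* Fix $v$ and let $\mu=\min_u\mathrm{key}(u,v)=-\varphi_x(v)$, attained at $u^*$. For every $i$ and $u$,

$$\mathrm{key}(u,v)=d_i(u)-\tilde\varphi_i(v)+\tilde\sigma_i(u,v). \tag{5}$$

If $u^*$ lies in some $X_i(v)$, Line 4 finds $\mu$. Otherwise, (5) and (C2) show that the group of $u^*$ has $\lambda<\mu$. Since $\mathrm{best}[v]\ge\mu$ throughout, Line 11 scans all groups with $\lambda<\mu$. In both cases $\mathrm{best}[v]=\mu$ after these groups, so no other group is scanned. Line 13 then scans the class $c_x(v)$.

*Cost of Line 12.* A scanned source $u$ satisfies $m_i(u)<\mu+\tilde\varphi_i(v)$ for all $i$. Suppose $d_i(u)\ge\mu+\tilde\varphi_i(v)$ for some $i$. Then the bucket of $u$ contains one value below this threshold and one at or above it. At most one bucket per $i$ does so, which accounts for at most $z\lceil K/q\rceil$ sources per target. For every other scanned source, (5) and (C1) give
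$$\sigma_x(u,v)=\mathrm{key}(u,v)-\mu<\tilde\sigma_i(u,v)\le\sigma_{x_i}(u,v)\quad\text{for all }i,$$
so $(u,v)$ is a record. Line 12 thus costs $O(zK^2/q+R)$ in total.

*Remaining time and space.* The bucket numbers of a source form one integer below $q^z\le\sqrt K$, so there are at most $\sqrt K$ groups. The bucket minima take $zq=O(K)$ words.

Line 10 needs $k$ potentials per target, so we handle the targets in $z$ batches of size at most $\lceil K/z\rceil$. For each batch we unpack the codes one at a time and retain only the potentials of that batch. This takes $O(K)$ words. All unpackings together cost $O(z^2K^2/q)=O(K^2/z)$. Lines 4 and 13 cost $O(zK^2/q)$, and Line 10 and all sorting cost $O(K^{3/2}\log K)$. □

**Definition 4 (Filter).** *A* filter *for a fixed sequence of queries $x_1,\dots,x_T$ consists of the codes of $x_{t_1},\dots,x_{t_z}$, where $t_1,\dots,t_z$ are independent and uniform in $\{1,\dots,T\}$.*

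A filter occupies $O(K)$ words. If we draw the times in advance, we can build it in $O(zK^2)$ extra time while the sequence is being generated.

**Lemma 3.** *With a filter for $x_1,\dots,x_T$, the filtered steps on these queries take $O(K^2T/z)$ expected time in total.*

*Proof.* Fix a pair, and let $t_0$ be one more independent uniform time. The slacks of the pair at $t_0,\dots,t_z$ are exchangeable, so the first is strictly smallest with probability at most $1/(z+1)$. The expected number of records over all times and pairs is therefore at most $K^2T/(z+1)$. Now apply Lemma 2. □

### 3.3 Path Retrieval and Correctness

Bisection would repeat each step $\log T$ times and cancel our saving. Restarting from an intermediate state would change the queries for which the filter was drawn. The following retrieval procedure avoids both problems.

**Lemma 4.** *Suppose $f_{t+1}$ and $\psi_t$ can be computed from $f_t$ in $O(K)$ words and time $\tau_t\ge K$. Then the Viterbi path can be printed in order in $O(K)$ words and $O(\ell\sum_t\tau_t)$ time.*

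*Proof.* Suppose we are given times $t_0<\dots<t_r$ with $1\le r\le K$, the vector $f_{t_0}$, and the state of the path at $t_r$. We first show that two sweeps from $t_0$ to $t_r$ find its states at all times $t_j$.

A sweep composes the back-pointers between consecutive times $t_j$. It thereby presents, layer by layer, a forest with $r+1$ layers of $K$ vertices. We seek the ancestors of a given vertex in the last layer.

*First sweep.* Initially, the vertices of layer 0 are *markers*. Each later vertex is *owned* by its nearest proper ancestor that is a marker. After each layer we *close* every marker whose total of owned vertices has just reached or passed $K$. The vertices it owns in this layer become markers, each with a link to it.

A closed marker acquires no more vertices. So every marker owns fewer than $2K$ vertices, and at most $r$ markers are ever closed. We keep the layer, state, count and link of each marker that is closed, lies in the current layer, or owns a vertex in it. No other marker can be needed again, because links point only to closed markers. This takes $O(K)$ words, and $O(K)$ time per layer.

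Following links from the owner of the final vertex gives the markers $m_1,\dots,m_k$ above it on the path, listed from layer 0. Let $m_{k+1}$ be the final vertex.

*Second sweep.* Since $m_i$ owns $m_{i+1}$, it is not closed before the layer of $m_{i+1}$. It therefore owns all its proper descendants up to that layer, so there are fewer than $2K$ of them. We store these descendants with their parent pointers, trace back from $m_{i+1}$ to $m_i$, and discard them before treating the descendants of $m_{i+1}$.

*Recursion.* An initial sweep finds the final state. The intervals of level $h$ are $[1+jK^h,\ \min\{T,1+(j+1)K^h\}]$, and we start with $[1,T]$ at level $\lceil\log_KT\rceil\le\ell$. One global vector holds $f_s$ for the left end $s$ of the current interval.

At level $h\ge1$, we run the two sweeps on copies of this vector to find the states at the ends of the subintervals of level $h-1$. We then treat these subintervals from left to right. At level 0, we print the state at $s+1$ and advance the global vector by one step. The top call prints the state at time 1 before it recurses.

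Each step is executed $O(\ell)$ times. A suspended call keeps only its at most $K+1$ states, because its interval is determined by its level and the current time. The stack thus packs into $O(\ell K\log K)=O(K\log(KT))$ bits, which is $O(K)$ words. □

Lemmas 2–4 give the following.

**Corollary 1.** *Given a filter for $f_1,\dots,f_T$, the Viterbi path can be printed in $O(K)$ words and $O(\ell K^2T/z)$ expected time.*

Lemma 2 is exact whichever queries were sampled. The random choices therefore affect only the running time, here and below. It remains to build the filter.

### 3.4 Acyclic Case

In an acyclic HMM, the costs of the first states in a topological order do not depend on later states. We can therefore sample them over the whole time range before evaluating their transitions to later states.

**Theorem 1.** *Let $T\ge\log^2K$, and let $\kappa$ be the size of the largest strongly connected component of $G$. The Viterbi path can be printed using $O(K)$ words in expected time*
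$$O\!\left(\frac{K^2T}{\sqrt z}+\kappa KT+\frac{\ell K^2T}{z}\right).$$
*In particular, if $G$ is acyclic apart from self-loops and $T\le K^{O(1)}$, the expected time is $O\big(K^2T\sqrt{\log\log K/\log K}\big)$.*

*Proof.* Depth-first search finds the components in topological order in $O(K^2)$ time and $O(K)$ words. Merge consecutive components into blocks $V_1,\dots,V_g$, ending a block as soon as it has at least $K/\sqrt z$ states. Then $g\le\sqrt z+1$ and $|V_j|\le K/\sqrt z+\kappa$.

Let $S_j=V_1\cup\dots\cup V_j$, and let $f^j_t$ equal $f_t$ on $S_j$ and $U$ elsewhere. Stage $j$ generates $f^j_1,\dots,f^j_T$ and builds a filter for this sequence, using the filter of stage $j-1$.

Given $f^j_t$, we obtain $f^{j-1}_t$ by masking $V_j$. No edge enters $S_j$ from outside, and no edge leads from $V_j$ to $S_{j-1}$. So for $v\in S_j$ we may replace $(f_t\otimes a)(v)$ in (1) by the minimum of

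- $(f^{j-1}_t\otimes a)(v)$, if $j>1$, and
- $\min_{u\in V_j}\{f_t(u)+a(u,v)\}$, if $v\in V_j$.

Indeed, every sum that this replacement omits or introduces is at least $U$ and does not affect the capped value.

We compute the first term by a filtered step and the second directly. The sequence $f^{j-1}_1,\dots,f^{j-1}_T$ depends only on the input, so Lemma 3 applies. Stage $j$ holds two filters and takes expected time $O(K^2T/z+|V_j|^2T+zK^2)$. The last term is absorbed because $T\ge z^2$.

Since $\sum_j|V_j|^2\le K(K/\sqrt z+\kappa)$, all stages together cost $O(K^2T/\sqrt z+\kappa KT)$. The last stage leaves a filter for $f_1,\dots,f_T$, and Corollary 1 completes the proof. □

On a DAG without self-loops, $T\le K$ holds automatically. For $T<\log^2K$, Lemma 4 with plain steps retains the $O(K^2T)$ bound of SIEVE.

### 3.5 General Case

**Theorem 2.** *For every HMM and $T\ge\log^2K$, the Viterbi path can be printed using $O(K)$ words, with one ordinary forward pass and $O(\ell K^2T/z)$ additional expected time. The additional time is $o(K^2T)$ whenever $\log T=o(\log^2K/\log\log K)$.*

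*Proof.* Build a filter during the forward pass, at cost $O(zK^2)=O(K^2T/z)$, and apply Corollary 1. □

### 3.6 RIDDLE-Online

To accelerate the forward pass on a general graph, we draw samples from the past only. This fails if slacks keep decreasing. We show that it succeeds when slacks take few values compared with the length of the sequence.

Consider $N=2^JL$ consecutive times. For $0\le j\le J$, cut them into consecutive *windows of level $j$*, each of length $2^jL$. A *sampler* draws one level $j\in\{1,\dots,J\}$ uniformly. In each window of that level it draws a uniform time from the left half, and this time is *available* throughout the right half.

**Lemma 5.** *Fix $\eta>0$. Let $s_1,\dots,s_N$ be a fixed sequence of numbers with at most $M$ distinct values, where $N=2^JL$ and $J=\lceil(1+\eta)\log(Mz^2)\rceil$. With $z$ independent samplers, the expected number of times $t$ such that $s_t<s_r$ for every time $r$ available at $t$ is $O_\eta(N/z)$.*

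*Proof.* If $t$ lies in the right half of its level-$j$ window, let $p_j(t)$ be the fraction of times $r$ in the left half with $s_r\le s_t$. Otherwise let $p_j(t)=0$. Let $p(t)$ be the mean of $p_1(t),\dots,p_J(t)$. Time $t$ is counted with probability $(1-p(t))^z$.

From now on $t$ is uniform. It suffices to find a constant $C=C(\eta)$ such that

$$\Pr[p(t)\le\theta]\le C\theta+1/z\quad\text{for all }\theta>0, \tag{6}$$

because then
$$\mathbb E\,(1-p(t))^z=\int_0^1z(1-\theta)^{z-1}\Pr[p(t)\le\theta]\,d\theta\le\frac{C+1}{z}.$$

Choose $\varepsilon\in(0,\frac12)$ with $(1+\varepsilon)^4/2\le2^{-1/(1+\eta)}$, and define $\gamma>0$ by $\varepsilon^{-\gamma}=1+\varepsilon$. Call a level $j\ge1$ *good* for $t$ if $t$ lies in the right half of its level-$j$ window, and the left half contains at least an $\varepsilon^2$ fraction of the occurrences of $s_t$ in that window. Let $g_j(t)$ count the good levels up to $j$.

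*Most times have many good levels.* Fix a value $s$. For a level-$j$ window $I$ with $k$ occurrences of $s$, let
$$\Phi(I)=\sum_{t\in I:\ s_t=s}\varepsilon^{g_j(t)}.$$
We claim that $\Phi(I)\le\rho^j\sqrt{k|I|}$, where $\rho=(1+\varepsilon)/\sqrt2$. For $j=0$ this follows from $k\le|I|$. For $j\ge1$ and $k>0$, let $\alpha$ be the fraction of the occurrences that lie in the left half. By induction,
$$\Phi(I)\le\rho^{j-1}\sqrt{k|I|/2}\,\big(\sqrt\alpha+\xi\sqrt{1-\alpha}\big),$$
where $\xi=\varepsilon$ if $\alpha\ge\varepsilon^2$ and $\xi=1$ otherwise. In both cases the last factor is at most $1+\varepsilon$, which proves the claim.

Summing over the values at level $J$ and applying Cauchy–Schwarz gives $\mathbb E\,\varepsilon^{g_J(t)}\le\rho^J\sqrt M$. By Markov's inequality,

$$\Pr[g_J(t)<\gamma J]\le\varepsilon^{-\gamma J}\rho^J\sqrt M=\left(\frac{(1+\varepsilon)^4}{2}\right)^{J/2}\sqrt M\le\frac1z. \tag{7}$$

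*A good level rarely has small $p_j$.* Take a level-$j$ window of length $2h$. Consider the values $s$ for which at most $\theta h$ entries of the left half are at most $s$. The condition for the largest such value shows that together they occur at most $\theta h$ times in the left half. Those that also meet the $\varepsilon^2$ condition therefore occur at most $\theta h/\varepsilon^2$ times in the window. Hence

$$\Pr[\,j\text{ is good for }t\text{ and }p_j(t)\le\theta\,]\le\frac{\theta}{2\varepsilon^2}. \tag{8}$$

If $p(t)\le\theta$, at most $\gamma J/2$ levels have $p_j(t)>2\theta/\gamma$. If also $g_J(t)\ge\gamma J$, then at least $\gamma J/2$ good levels have $p_j(t)\le2\theta/\gamma$. By (8) and Markov's inequality, this has probability at most $2\theta/(\gamma\varepsilon)^2$. Together with (7), this proves (6). □

**Theorem 3.** *Fix $\eta>0$ and let $T\ge\log^2K$. Suppose the cost of every edge of $G$ lies in $\{0,\dots,W\}$, where $W\ge1$; the graph and the other costs are arbitrary. The Viterbi path can be printed using $O(K)$ words in expected time*
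$$O\!\left(\frac{\ell K^2T}{z}+K^2W^{1+\eta}(\log K)^{O(1)}\right).$$
*In particular, if $T=K^{\Theta(1)}$ and $W\le T^{1-\Omega(1)}$, expected time $O(K^2T\log\log K/\log K)$ suffices.*

*Proof.* We first reduce each step to a query with few possible slacks. As in [2], we locate a short run of sorted sources and then scan it.

*Shrinking the query.* Sort the sources by $x=f_t$ and cut the list into at most $q$ *runs* of size at most $\lceil K/q\rceil$. Call the largest value in each run a *pivot*. Let $Z$ be the union of the intervals $[p-W-1,\ p+W+1]$ over all pivots $p$. Define $\bar x(u)$ as the length of $Z\cap(-\infty,x(u)]$. This is an integer between 0 and $D=2q(W+1)$. Let $\bar a$ equal $a$ on the edges of $G$ and $D+W+1$ elsewhere.

If $u$ and $u'$ lie in different runs and $x(u)\le x(u')$, then $[x(u),x(u')]$ contains a pivot. So $\bar x(u')-\bar x(u)$ equals $x(u')-x(u)$ when the latter is at most $W+1$, and is at least $W+1$ otherwise. Edge costs differ by at most $W$. Hence, for two in-neighbors of $v$ in different runs, the sums $x(\cdot)+a(\cdot,v)$ and $\bar x(\cdot)+a(\cdot,v)$ compare in the same way.

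Let $\bar u$ attain $(\bar x\otimes\bar a)(v)$. If $v$ has an in-neighbor, then $\bar u$ is one, and no in-neighbor outside its run is better under $x$. Scanning this run therefore yields $f_{t+1}(v)$, since non-edges contribute at least $U$. If $v$ has no in-neighbor, the same scan yields the correct value $U$.

Thus a step reduces to one product $\bar x\otimes\bar a$ and $O(K^2/q)$ further time. The matrix $\bar a$ is the same at all times, and the slacks of these products are integers in a fixed range of size $M=O(q^2W)$.

*The forward pass.* Take $L=z^2$ and $J,N$ as in Lemma 5, so that $N\le W^{1+\eta}(\log K)^{O(1)}$. Divide the steps into epochs of length $N$. Fewer than $N$ steps remain, and we perform them plainly in $O(K^2N)$ time.

In each epoch we run $z$ samplers. When a sampled time arrives, its sampler stores the code of the current $\bar x$ with respect to $\bar a$, replacing its previous code. Each product is computed by Lemma 2 from the available codes. Encoding costs $O(z(N/L)K^2)=O(K^2N/z)$ per epoch.

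The queries depend only on the input, so Lemma 5 applies to the slack sequence of each pair. An epoch thus has $O(K^2N/z)$ records in expectation. The whole pass takes $O(K^2T/z+K^2N)$ expected time and $O(K)$ words.

During the pass we also build a filter for $f_1,\dots,f_T$ with respect to $a$, and then apply Corollary 1. The final claim follows by taking $\eta$ small enough. □

## 4 A LIMIT OF FILTERING

Could a better filter of the same size save much more? The encoding argument of Chakraborty et al. [5], adapted to minimizers and to average cost, shows that it could not.

**Proposition 1.** *For every integer $1\le h\le K/6$ there are $h$ queries with the following property. Any deterministic procedure that receives $hK$ bits of advice about $a$ and finds a minimizer for every target must, for some $a$, read $\Omega(K^2/h)$ entries per query on average.*

*Proof.* Take $h$ disjoint sets of $k=\lfloor K/h\rfloor$ sources. Query $j$ is 0 on the $j$-th set and 2 elsewhere. Consider the matrices with exactly one 0 for each set and target, and 1 elsewhere. Each has $m=hK$ zeros, and there are $k^m$ such matrices. The answers to the $h$ queries determine the matrix.

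Let $P$ be the larger of $m$ and the maximum number of distinct entries read over all $h$ queries. The execution is determined by the advice and by which of the newly read entries are zero. Hence
$$k^m\le2^m\sum_{i\le m}\binom Pi\le(2eP/m)^m,$$
so $P\ge km/(2e)$. Since $k\ge6>2e$, we have $P>m$, and $P$ is the number of entries read on some matrix. Finally, $km\ge K^2/2$. □

When $w=O(\log K)$, a filter has $O(K\log K)$ bits, and the bound is $\Omega(K^2/\log K)$ per query. Lemma 3 is then optimal within a factor $O(\log\log K)$. This does not bound decoders that avoid computing every back-pointer.

## 5 CONCLUSIONS

With fixed-point costs and randomization, $O(K)$ words suffice to decode asymptotically faster than the Viterbi algorithm. We proved this for all acyclic HMMs with $\log^2K\le T\le K^{O(1)}$. We also proved it for arbitrary graphs when $T=K^{\Theta(1)}$ and the finite transition costs are at most $T^{1-\Omega(1)}$.

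For strongly connected graphs with larger transition costs, our bound still includes one ordinary forward pass. Whether that pass can be accelerated in linear space remains open, as does whether the saving on acyclic graphs can be raised from $\sqrt z$ to $z$.
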